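# Estimating the injectivity radius, the cut locus and the volume density function of an unknown manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel and nearest neighbor density estimators on a Riemannian manifold are defined through its volume density function and its injectivity radius. We determine how well these two objects, and the cut locus, can be estimated from $n$ independent points on an unknown closed $d$-dimensional submanifold of Euclidean space. We assume a lower bound on the reach and upper bounds on the derivatives up to an integer order $\beta\ge3$. Errors for the cut locus and for the graph of the volume density function are measured in Hausdorff distance. If the sampling density is Lipschitz and bounded away from zero, the three problems have minimax rate
$$\left(n^{-1-2\beta/d}\log n\right)^{(\beta-2)/(2\beta+d-1)},$$
up to constants for $d\ge3$ and up to logarithms for $d=2$. This is polynomially faster than the optimal rate for the reach. If the density is only bounded above and below, the minimax exponent drops to $(\beta-2)/d$. The geometric tool is a Lipschitz stability theorem for the cut locus in which the second derivatives of a perturbation enter only through their integrals along geodesics.

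## 1 Introduction

Consider a sample $X_1,\dots,X_n$ from a density $f$ on a $d$-dimensional Riemannian manifold $M$. Building on Pelletier (2005), Henry, Muñoz and Rodriguez (2011) studied the estimator
$$\widehat f_n(p)=\frac1{n\zeta_n^d(p)}\sum_{j=1}^n\frac1{\theta_{X_j}(p)}K\Big(\frac{d_M(p,X_j)}{\zeta_n(p)}\Big),\qquad \zeta_n(p)=\min\{H_n(p),\operatorname{inj}M\}.$$
Here $H_n(p)$ is the distance from $p$ to its $k$-th nearest neighbor, $\theta$ is the volume density function and $\operatorname{inj}M$ is the injectivity radius. The truncation keeps the kernel away from the cut locus, where normal coordinates break down.

On spheres and cylinders these quantities are explicit. Often, however, the manifold is seen only through the sample. The density can then be estimated by other means (Berenfeld and Hoffmann (2021)), but one still wants to know how far normal coordinates extend and how they distort volume. Lower bounds on the injectivity radius are also a common hypothesis in manifold learning; see for instance Fefferman, Marty and Ren (2025). We therefore ask how accurately the data determine $\operatorname{inj}M$, the cut locus and $\theta$.

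The extrinsic version of this question is well understood. For submanifolds of class $C^\beta$, Aamari and Levrard (2019) showed that the second fundamental form has minimax rate $n^{-(\beta-2)/d}$, up to logarithms. The reach, which is the extrinsic analogue of the injectivity radius, was studied by Aamari et al. (2019) and Berenfeld et al. (2022). Aamari, Berenfeld and Levrard (2023) proved that its worst case rate is again $n^{-(\beta-2)/d}$, up to logarithms. On the intrinsic side, that paper and Arias-Castro and Chau (2020) treat geodesic distances, and Dey and Li (2009) approximate a part of the cut locus of a surface in order to recover its topology. We know of no earlier minimax rate for the injectivity radius or the cut locus.

A first difficulty is geometric. The injectivity radius and the cut locus vary continuously with the metric (Ehrlich (1974), Sakai (1983), Albano (2016)), but a rate requires a modulus of continuity. This modulus must remain valid when two minimizing geodesics merge into a conjugate point. For a fixed metric, the cut time is Lipschitz in the initial direction (Itoh and Tanaka (2001), Li and Nirenberg (2005)). Quantitative stability is known for the reach (Federer (1959)) and for the medial axis (Dal Poz Kouřimská, Lieutier and Wintraecken (2024)). We prove that, under bounds on the reach and on three derivatives, the cut time is a Lipschitz function of the embedding, for a norm weaker than the $C^2$ norm.

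The weaker norm changes the statistical answer. Conjugate points are produced by curvature, so one might expect the exponent $(\beta-2)/d$. For Lipschitz densities bounded away from zero, the correct exponent turns out to be
$$\frac{\beta-2}{d}\cdot\frac{2\beta+d}{2\beta+d-1}.$$
It is attained by smoothing at a scale smaller than the spacing of the sample, with weights given by a nearest neighbor density estimator. Some regularity of the density is necessary: for densities that are only bounded above and below, the exponent is $(\beta-2)/d$.

Section 2 describes the model and the estimator. Section 3.1 contains the stability theorem, Section 3.2 the rates of convergence and Section 3.3 the lower bounds. All proofs are in the Appendix.

## 2 Preliminaries and the estimator

Fix integers $D>d\ge2$ and $\beta\ge3$, and a number $L\ge1$. Following Aamari and Levrard (2019), let $\mathcal M$ be the class of compact connected $C^\infty$ submanifolds $M\subset\mathbb R^D$ of dimension $d$, without boundary, that satisfy the following condition.

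**H1.** $M$ is contained in the ball of radius $L$ about the origin and has reach at least $1/L$. For each $p\in M$ there is a map $G_p$ from the ball of radius $1/(4L)$ in $T_pM$ to $(T_pM)^\perp$ such that $G_p(0)=0$, $p+v+G_p(v)\in M$ and $\|G_p\|_{C^\beta}\le L$.

Recall that the reach is the supremum of the $r$ such that every point within distance $r$ of $M$ has a unique nearest point $\pi_M(x)$ in $M$. We use its standard consequences (Federer (1959), Aamari et al. (2019)). The second fundamental form satisfies $|II|\le L$, we have $\operatorname{inj}M\ge\pi/L$, and
$$\operatorname{dist}(q-p,T_pM)\le L|q-p|^2/2,\qquad d_M(p,q)\le C|p-q|\qquad(p,q\in M).\tag{1}$$
In particular, we may fix $T_0$ such that all members of $\mathcal M$ have intrinsic diameter at most $T_0-1$. The letters $c,C$ denote positive constants that depend only on the parameters of the model.

Let $SM\subset\mathbb R^{2D}$ be the unit tangent bundle, and let $\gamma_{p,v}$ be the geodesic with initial condition $(p,v)\in SM$. Its cut time $\tau_M(p,v)$ is the last time at which it minimizes the distance from $p$. Thus
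$$\operatorname{inj}M=\min_{SM}\tau_M,\qquad \operatorname{Cut}_M(p)=\{\gamma_{p,v}(\tau_M(p,v)):v\in T_pM,\ |v|=1\}.$$
A cut point is either conjugate to $p$ along the geodesic or is reached by a second geodesic of the same length (do Carmo (1992), Chapter 13).

Take a parallel orthonormal frame $E_1=\dot\gamma,E_2,\dots,E_d$ along $\gamma=\gamma_{p,v}$. By the Gauss equation, the curvature operator has entries
$$\mathcal R_{ij}=\langle II(E_1,E_1),II(E_i,E_j)\rangle-\langle II(E_1,E_i),II(E_1,E_j)\rangle,\qquad 2\le i,j\le d.\tag{2}$$
Let $J$ solve $\ddot J+\mathcal RJ=0$ with $J(0)=0$ and $\dot J(0)=I$, and put $\theta_M(p,v,t)=\det(J(t)/t)$. For $t<\tau_M(p,v)$ this is the volume density function $\theta_p(\gamma(t))$.

The objects to be estimated are
$$\mathsf T_1(M)=\operatorname{inj}M,\qquad \mathsf T_2(M)=\{(p,q):p\in M,\ q\in\operatorname{Cut}_M(p)\},$$
$$\mathsf T_3(M)=\{(p,v,t,\theta_M(p,v,t)):(p,v)\in SM,\ 0\le t<\tau_M(p,v)\}.$$
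Errors are measured by the Hausdorff distance $d_H$, which for $\mathsf T_1$ is the absolute difference. We write
$$\Delta(M,\widetilde M)=\max_{i=1,2,3} d_H\big(\mathsf T_i(M),\mathsf T_i(\widetilde M)\big).$$
For example, on the unit sphere $\mathbb S\subset\mathbb R^{d+1}\subset\mathbb R^D$ we have $\mathsf T_1=\pi$, $\mathsf T_2=\{(p,-p)\}$ and $\theta_{\mathbb S}=(\sin t/t)^{d-1}$.

The following standard lemma parametrizes nearby manifolds over a common one.

**Lemma 2.1.** *There is $\delta_0>0$ with the following property. Suppose that $M,N\in\mathcal M$ and that $M$ is contained in the open $2\delta_0$-neighborhood of $N$. Then $\pi_N:M\to N$ is a diffeomorphism that changes lengths by a factor between $1/2$ and $2$. The $C^\beta$ norm of its inverse $F_M:N\to\mathbb R^D$ is bounded by a constant depending only on $N$ and on the model.*

In this situation we say that $M$ *lies over* $N$. The class $\mathcal M$ is totally bounded for $d_H$. Fix a countable dense subset $\mathcal D\subset\mathcal M$, with an enumeration. Fix also a finite set $\mathcal N\subset\mathcal M$ such that every member of $\mathcal M$ is at distance less than $\delta_0$ from a member of $\mathcal N$. We include $\mathbb S$ in $\mathcal N$ if $\mathbb S\in\mathcal M$. From now on $N\in\mathcal N$, so constants that depend on $N$ are uniform.

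For $\phi:N\to\mathbb R^D$, we regard the Hessian $\nabla^2\phi(z)$ as a bilinear map on $\mathbb R^D$ by projecting its arguments onto $T_zN$. Suppose that $M_0$ lies over $N$. Let $\Gamma(M_0)$ be the set of curves $z=\pi_N\circ\gamma:[0,T]\to N$, where $\gamma$ is a unit speed geodesic of $M_0$ and $T\le T_0$. Define the seminorm
$$\|\phi\|_*=\sup_{z\in\Gamma(M_0)}\Big|\int_0^T\nabla^2\phi(z(t))\,dt\Big|.\tag{3}$$

### 2.1 The estimator

Put $m=\lfloor n/2\rfloor$ and
$$\rho_n=n^{-1/d},\qquad w_n=\Big(\frac{\rho_n^{2\beta}\log n}{n}\Big)^{1/(2\beta+d-1)},\qquad r_n=w_n^{\beta-2}.$$
Then
$$(w_n/\rho_n)^{2\beta+d-1}=\rho_n\log n,\tag{4}$$
so $w_n$ is smaller than the typical spacing $\rho_n$ by a power of $n$.

On each $N\in\mathcal N$, fix smoothing operators $S_w\phi(z)=\int_NK_w(z,y)\phi(y)\,dy$ for small $w$. We require that $K_w(z,y)=0$ when $d_N(z,y)>Cw$, and that
$$|\nabla_z^jK_w|\le Cw^{-d-j}\quad(j\le3),\qquad \|S_w\phi-\phi\|_{C^2}\le Cw^{\beta-2}\|\phi\|_{C^\beta}.\tag{5}$$
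To construct them, use a partition of unity. In each chart, convolve with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\beta$ vanish.

The estimator is built in three stages.

1. Let $M_0$ be the first member of $\mathcal D$ that is at distance less than $n^{-\beta}$ from each of $X_1,\dots,X_m$. Choose $N\in\mathcal N$ with $d_H(N,M_0)<\delta_0$, and put $Z_i=\pi_N(X_i)$.

2. Let $k=\lceil n^{2/(d+2)}\rceil$, and let $H(z)$ be the distance in $N$ from $z$ to its $k$-th nearest neighbor among $Z_1,\dots,Z_m$. With $\omega_d$ the volume of the Euclidean unit ball, put
$$\widehat f_N(z)=\frac{k}{m\,\omega_dH(z)^d},\qquad \widehat\phi(z)=\frac1{n-m}\sum_{i>m}K_{w_n}(z,Z_i)\,\frac{X_i-F_{M_0}(Z_i)}{\widehat f_N(Z_i)}.$$

3. Call $M'\in\mathcal D$ *admissible* if it lies over $N$ and is at distance less than $n^{-\beta}$ from each of $X_1,\dots,X_m$. Let $\widehat M$ be the first admissible manifold that minimizes $\|F_{M'}-F_{M_0}-\widehat\phi\|_*$ to within $n^{-\beta}$.

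If some quantity above is undefined, set $\widehat M=M_0$. We estimate $\mathsf T_i(M)$ by $\mathsf T_i(\widehat M)$.

**Remark 2.1.1.** The function $\widehat\phi$ vanishes on most of $N$, so it is a poor pointwise estimator of $F_M-F_{M_0}$. Only the integrals in (3) are used, and a tube of radius $w_n$ around a geodesic contains many observations. Estimating an integral from the residuals of an interpolant is an idea from Monte Carlo integration, due to Bakhvalov (1959). The procedure uses $d$, $\beta$ and $L$, and we make no claim about its computational cost.

## 3 Asymptotic results

### 3.1 Stability of the cut locus

**Theorem 3.1.1.** *Let $M_0,M,\widetilde M\in\mathcal M$ lie over $N\in\mathcal N$, and suppose that*
$$\|F_M-F_{M_0}\|_{C^1}+\|F_{\widetilde M}-F_{M_0}\|_{C^1}+\|F_M-F_{\widetilde M}\|_*\le\varepsilon.$$
*Let $(p,v)\in SM$ and $(\tilde p,\tilde v)\in S\widetilde M$ satisfy $|p-\tilde p|+|v-\tilde v|\le\varepsilon$. Then*
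$$|\tau_M(p,v)-\tau_{\widetilde M}(\tilde p,\tilde v)|\le C\varepsilon$$
*and, for $0\le t\le T_0$,*
$$|\gamma_{p,v}(t)-\gamma_{\tilde p,\tilde v}(t)|+|\theta_M(p,v,t)-\theta_{\widetilde M}(\tilde p,\tilde v,t)|\le C\varepsilon.$$
*Consequently, $d_H(\operatorname{Cut}_M(p),\operatorname{Cut}_{\widetilde M}(\tilde p))\le C\varepsilon$ and $\Delta(M,\widetilde M)\le C\varepsilon$.*

**Remark 3.1.2.** No genericity assumption is made on the cut locus. Taking $M_0=M$ gives, in particular,
$$\Delta(M,\widetilde M)\le C\|F_M-F_{\widetilde M}\|_{C^2}.$$

### 3.2 Rates of convergence

Let $X_1,\dots,X_n$ be independent, with density $f$ with respect to the volume measure of $M$. For a fixed $A\ge1$, consider the following assumptions.

**H2.** $1/A\le f\le A$.

**H3.** $|f(p)-f(q)|\le A\,d_M(p,q)$ for all $p,q\in M$.

**Theorem 3.2.1.** *Let $d\ge2$, $\beta\ge3$ and $M\in\mathcal M$. The following bounds hold in expectation, and also with probability at least $1-Cn^{-\beta}$.*

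*i) Under H2, $\ \Delta(M,M_0)\le C(\log n/n)^{(\beta-2)/d}$.*

*ii) Under H2 and H3, $\ \Delta(M,\widehat M)\le Cr_n$.*

Thus, under H1 to H3, $\operatorname{inj}\widehat M-Cr_n$ is a lower confidence bound for the truncation radius of the Introduction.

### 3.3 Lower bounds

For $i=1,2,3$, let
$$R_{n,i}^{\rm Lip}=\inf_{\widehat{\mathsf T}}\ \sup_{M,f}\ E\,d_H\big(\widehat{\mathsf T},\mathsf T_i(M)\big).$$
The infimum is over all estimators, and the supremum is over $M\in\mathcal M$ and $f$ satisfying H2 and H3. Define $R_{n,i}^{\rm bd}$ in the same way without H3.

**Theorem 3.3.1.** *Let $\beta\ge3$, and let $L$ and $A$ exceed constants depending only on $d$ and $\beta$. For $i=1,2,3$ and all large $n$,*
$$R_{n,i}^{\rm Lip}\ge c\,r_n\quad\text{if }d\ge3,\qquad R_{n,i}^{\rm Lip}\ge c\,r_n(\log n)^{-\beta/2}\quad\text{if }d=2.$$
*In particular, $R_{n,i}^{\rm Lip}\asymp r_n$ for $d\ge3$.*

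**Theorem 3.3.2.** *Under the same conditions on $\beta$, $L$ and $A$, for $d\ge2$ and $i=1,2,3$,*
$$R_{n,i}^{\rm bd}=n^{-(\beta-2)/d+o(1)}.$$

**Remark 3.3.3.** Assumption H3 brings no such gain for the reach or for the largest sectional curvature. In the model of Theorem 3.3.1, their minimax risks are still at least $cn^{-(\beta-2)/d}$. We verify this at the end of the Appendix.

## Appendix

### Proof of Lemma 2.1

Let $(p,v)\in SM$. Then $\pi_N\gamma_{p,v}(t)-\pi_Np=tv+O(t^2+\delta_0)$. Apply (1) to $N$ with $t=\sqrt{\delta_0}$. This shows that $v$ is within $O(\sqrt{\delta_0})$ of $T_{\pi_Np}N$. The differential of $\pi_N$ at $p$ is within $O(\delta_0)$ of the orthogonal projection onto that space. For small $\delta_0$, therefore, $\pi_N|_M$ is a local diffeomorphism with the stated distortion.

It is onto because $M$ is compact and $N$ is connected. Two points of $M$ in the same fiber would be joined by a chord of length at most $4\delta_0$ that is almost normal to $M$. This contradicts (1), so the map is injective. The $C^\beta$ bound follows from H1, the smoothness of $\pi_N$ and the inverse function theorem. $\square$

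### Proof of Theorem 3.1.1

All quantities in the conclusion are bounded, so we may assume that $\varepsilon$ is small. Tildes denote objects on $\widetilde M$. Vectors are compared in $\mathbb R^D$, and $P(x)$ is the orthogonal projection onto $T_xM$. The $C^1$ hypothesis gives
$$|P(x)-\widetilde P(\tilde x)|\le C(|x-\tilde x|+\varepsilon).\tag{6}$$

*Step 1: geodesics and parallel fields.* Write $\gamma=\gamma_{p,v}$ and $P=P(\gamma(t))$. A parallel field $E$ satisfies $\dot E=\dot PE$. Let $E,\widetilde E$ be unit parallel fields whose initial values differ by $O(\varepsilon)$. Integration by parts gives
$$\big[E-\widetilde E\big]_0^t=\int_0^t\dot{\widetilde P}(E-\widetilde E)+\big[(P-\widetilde P)E\big]_0^t-\int_0^t(P-\widetilde P)\dot E.$$
By (6),
$$|E-\widetilde E|(t)\le C\varepsilon+C|\gamma-\tilde\gamma|(t)+C\int_0^t\big(|E-\widetilde E|+|\gamma-\tilde\gamma|\big).$$
Apply Gronwall's inequality first with $E=\dot\gamma$, using $|\gamma-\tilde\gamma|(t)\le\varepsilon+\int_0^t|\dot\gamma-\dot{\tilde\gamma}|$, and then with a general $E$. We obtain
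$$|\gamma-\tilde\gamma|+|E-\widetilde E|\le C\varepsilon\quad\text{on }[0,T_0].\tag{7}$$

This step used only closeness in $C^1$. So there is also a geodesic $\gamma_0$ of $M_0$ within $C\varepsilon$ of $\gamma$ and $\tilde\gamma$; put $z=\pi_N\circ\gamma_0$. Applied to a single manifold, the same argument shows that its geodesic flow is $C$-Lipschitz up to time $T_0$.

*Step 2: Jacobi fields.* Choose parallel orthonormal frames along $\gamma$ and $\tilde\gamma$ that satisfy (7). At $x\in M$ we have
$$II(U,V)=(I-P(x))\,\nabla^2F_M(\pi_Nx)\,(d\pi_NU,d\pi_NV).$$
By (2), $\mathcal R(t)$ is a quadratic expression in $\nabla^2F_M(\pi_N\gamma(t))$. Denote the corresponding symmetric bilinear map by $\mathcal Q_t$. Its coefficients are polynomials in $P$, $d\pi_N$ and the frame. They are therefore Lipschitz in $t$, and they differ from those of $\widetilde{\mathcal Q}_t$ by $O(\varepsilon)$.

Put $Y(t)=\nabla^2F_M(z(t))$ and $\widetilde Y(t)=\nabla^2F_{\widetilde M}(z(t))$. Both Hessians are Lipschitz because $\beta\ge3$. Hence
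$$\mathcal R(t)-\widetilde{\mathcal R}(t)=\mathcal Q_t\big(Y+\widetilde Y,\,Y-\widetilde Y\big)+O(\varepsilon).$$
The linear map $\mathcal Q_t(Y+\widetilde Y,\cdot)$ is bounded and Lipschitz in $t$. By (3), $|\int_0^t(Y-\widetilde Y)|\le\varepsilon$. Integration by parts yields
$$\Big|\int_0^t(\mathcal R-\widetilde{\mathcal R})\Big|\le C\varepsilon\qquad(t\le T_0).$$
In the identity
$$\dot J-\dot{\widetilde J}=-\int_0^t\widetilde{\mathcal R}(J-\widetilde J)-\int_0^t(\mathcal R-\widetilde{\mathcal R})J,$$
the last term is $O(\varepsilon)$ by another integration by parts. Gronwall's inequality now gives
$$|\dot J-\dot{\widetilde J}|\le C\varepsilon,\qquad |J-\widetilde J|\le C\varepsilon t.\tag{8}$$
This proves the assertion about $\theta$.

Let $T=\tau_{\widetilde M}(\tilde p,\tilde v)\in[\pi/L,T_0-1]$. Let $\lambda=C_1\varepsilon$, where $C_1$ is a large constant. The other constants below do not depend on $C_1$, and $\varepsilon$ is taken small after $C_1$ has been chosen. By symmetry, it is enough to prove that $\gamma$ does not minimize on $[0,T+\lambda]$. There are two cases.

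*Step 3: $\tilde\gamma(T)$ is conjugate to $\tilde p$.* Take a unit vector $u$ with $\widetilde J(T)u=0$. Put $y=Ju$ and $b=\dot y(T)$. By (8), $|y(T)|\le C\varepsilon$. Solving the Jacobi equation backwards shows that $|y(T)|+|b|\ge c$, so $|b|\ge c/2$.

Consider the field that equals $y$ on $[0,T-\lambda]$ and then decreases affinely to zero at $T+\lambda$. Its index form is
$$\langle y,\dot y\rangle(T-\lambda)+\frac{|y(T-\lambda)|^2}{2\lambda}+O\big(\lambda|y(T-\lambda)|^2\big).$$
We have $y(T-\lambda)=-\lambda b+O(\varepsilon+\lambda^2)$ and $\dot y(T-\lambda)=b+O(\lambda)$. So the index form equals $-\lambda|b|^2/2+O(\varepsilon+\lambda^2)$, which is negative. Hence $\gamma$ does not minimize on $[0,T+\lambda]$.

*Step 4: a second geodesic of length $T$ joins $\tilde p$ to $\tilde\gamma(T)$.* Let $a\in(0,\pi]$ be the initial angle between the two geodesics. This angle can be arbitrarily small, so the errors must carry the right powers of $a$.

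Join the two initial vectors by $\tilde v_s=\tilde v\cos s+\tilde u\sin s$, $0\le s\le a$, where $\tilde u\perp\tilde v$ is a unit tangent vector. Choose a unit vector $u\perp v$ in $T_pM$ with $|u-\tilde u|\le C\varepsilon$, and put
$$v_s=v\cos s+u\sin s,\qquad x_s=\gamma_{p,v_s}(T),\qquad e_s=\dot\gamma_{p,v_s}(T),\qquad P_s=P(x_s).$$
The vectors $\partial_sx_s$ and $P_s\partial_se_s$ are the value and the covariant derivative at time $T$ of a normal Jacobi field that vanishes at time $0$. By Steps 1 and 2, each of
$$x_s,\quad e_s,\quad P_s,\quad \partial_sx_s,\quad P_s\partial_se_s$$
differs from its counterpart on $\widetilde M$ by $O(\varepsilon)$. Moreover, $\partial_sx_s$, $\partial_se_s$ and $\partial_sP_s$ are bounded. Define
$$W_s=P_s(e_s-e_0)=\int_0^sP_r\partial_re_r\,dr+\int_0^s(P_s-P_r)\partial_re_r\,dr.$$
The first integral differs from its counterpart by $O(\varepsilon s)$. For the second integral, the difference is
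$$\int_0^s\big[(P_s-P_r)-(\widetilde P_s-\widetilde P_r)\big]\partial_r\tilde e_r\,dr-(P_s-P_0)(e_0-\tilde e_0)+\int_0^s(\partial_rP_r)(e_r-\tilde e_r)\,dr,$$
which is also $O(\varepsilon s)$. Thus $|W_s|\le Cs$ and $|W_s-\widetilde W_s|\le C\varepsilon s$.

By the Gauss lemma, $\partial_sx_s\perp e_s$. Therefore
$$x_a-x_0=\int_0^a\partial_sx_s\,ds,\qquad \langle x_a-x_0,e_0\rangle=-\int_0^a\langle\partial_sx_s,W_s\rangle\,ds.$$
On $\widetilde M$ both expressions vanish, since $\tilde x_a=\tilde x_0$. Subtracting, we get
$$|x_a-x_0|\le C\varepsilon a,\qquad |\langle x_a-x_0,e_0\rangle|\le C\varepsilon a^2.\tag{9}$$
The backward geodesic flow is Lipschitz, so $|v_a-v_0|\le C(|x_a-x_0|+|e_a-e_0|)$. Together with (9), this gives
$$|e_a-e_0|\ge ca.\tag{10}$$

We now construct a shortcut from $p$ to $q=\gamma(T+\lambda)$. Let $h=d_M(q,\cdot)$. On $\{\lambda/2\le h\le2\lambda\}$ this function is smooth, and $|\nabla^2h|\le C/\lambda$ by Hessian comparison. Also $h(x_0)=\lambda$ and $\nabla h(x_0)=-e_0$.

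The minimizing geodesic from $x_0$ to $x_a$ has length at most $C\varepsilon a\le\lambda/4$, and $\exp_{x_0}^{-1}x_a=x_a-x_0+O(\varepsilon^2a^2)$. Taylor's formula and (9) give
$$h(x_a)\le\lambda+C\varepsilon a^2,\qquad |\nabla h(x_a)+e_0|\le Ca/C_1.\tag{11}$$
For $0\le t\le\lambda/4$, let $\sigma(t)=\gamma_{p,v_a}(T-t)$ and
$$g(t)=1-\frac{d}{dt}h(\sigma(t))=\tfrac12|\nabla h-\dot\sigma|^2.$$
By (10) and (11), $g(0)\ge ca^2$ when $C_1$ is large. Since $\nabla^2h(\nabla h,\cdot)=0$,
$$|\dot g|=|\nabla^2h(\dot\sigma-\nabla h,\dot\sigma-\nabla h)|\le Cg/\lambda.$$
Hence $g\ge ca^2$ throughout $[0,\lambda/4]$. It follows that
$$d_M(p,q)\le T-\lambda/4+h(\sigma(\lambda/4))\le T+\lambda+(C-cC_1)\varepsilon a^2<T+\lambda.$$
This proves the bound on the cut times.

Finally, by (6), every unit tangent vector of one manifold is within $C\varepsilon$ of a unit tangent vector of the other, based at any prescribed point that is $O(\varepsilon)$ away. Geodesics and $\theta$ are uniformly Lipschitz in $t$. The bounds on the Hausdorff distances follow. $\square$

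### Proof of Theorem 3.2.1

Write $\rho=\rho_n$ and $w=w_n$. We call an event *likely* if its complement has probability at most $Cn^{-\beta}$. Since $\Delta$ is bounded and $n^{-\beta}\le Cr_n$, it suffices to prove the bounds on a likely event, for large $n$.

It is likely that $X_1,\dots,X_m$ are $\delta_0/2$-dense in $M$, and then $M$ lies over the chosen $N$. There are finitely many possible $N$. We may therefore establish each event concerning the first half of the sample for a fixed $N$ over which $M$ lies, and then intersect these events.

The $Z_i$ have a density $f_N$ that is bounded above and below, and is $C$-Lipschitz under H3. Put $\phi=F_M-F_{M_0}$. Then $\|\phi\|_{C^\beta}\le C$, and $|\phi(Z_i)|\le Cn^{-\beta}$ for $i\le m$.

*Step 1: interpolation.* Let $m'$ be an independent Poisson variable with mean $m/2$. Extend the sample if necessary, and let $\mathcal Z=\{Z_1,\dots,Z_{m'}\}$. This is a Poisson process, and $m'\le m$ is likely.

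For a small constant $c_1$, call a ball $B_N(z,r)$ *filled* if each of its points is within $c_1r$ of $\mathcal Z$. Suppose that $m'\le m$, that $\rho\le r\le c$, and that $B_N(z,r)$ is filled. We claim that
$$|\nabla^j\phi|\le Cr^{\beta-j}\quad\text{on }B_N(z,r),\qquad j=0,1,2.\tag{12}$$
Let $Q$ be the Taylor polynomial of $\phi$ of degree $\beta-1$ in normal coordinates at $z$. It is $O(r^\beta)$ on $\mathcal Z\cap B_N(z,2r)$. Equivalence of norms on polynomials gives
$$\sup_{B_N(z,r)}|Q|\le Cr^\beta+Cc_1\sup_{B_N(z,r)}|Q|.$$
For small $c_1$ this bounds $Q$, and hence its derivatives. This proves (12).

A ball of radius $r$ fails to be filled with probability at most $Ce^{-cnr^d}$. Choose an integer multiple $\bar\rho$ of $\rho$, of order $(\log n/n)^{1/d}$, so large that it is likely that all balls of radius $\bar\rho$ are filled. Then
$$\|\phi\|_{C^j}\le C\bar\rho^{\,\beta-j},\qquad j=0,1,2.\tag{13}$$
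The same bounds hold for $F_M-F_{M'}$ whenever $M'$ is admissible. Part i) follows from (13) and Remark 3.1.2.

*Step 2: mean square of the residual along geodesics.* We show that it is likely that
$$\int_0^T\ \sup_{B_N(z(t),Cw)}|\phi|^2\,dt\le C\rho^{2\beta}\qquad\text{for all }z\in\Gamma(M_0).\tag{14}$$
Thus averaging removes the logarithm in (13). For integrals over a whole domain, this effect is known from Krieg and Sonnleitner (2024).

Let $r(z)$ be the smallest $r\in\{\rho,2\rho,\dots,\bar\rho\}$ for which $B_N(z,r)$ is filled, or $\bar\rho$ if there is none. The tail bound above gives $E\,r(z)^{2\beta}\le C\rho^{2\beta}$. For a fixed geodesic $\gamma:[0,T_0]\to M$, put
$$z_j=\pi_N\gamma(j\rho/4),\qquad U_\gamma=\rho\sum_j\big(r(z_j)/\rho\big)^{2\beta}.$$
Then $EU_\gamma\le C$.

A geodesic of length $T_0$ consists of boundedly many minimizing pieces, so it spends time $O(r)$ in any ball of radius $r$. Also, $r(z_j)$ depends only on $\mathcal Z\cap B_N(z_j,2\bar\rho)$. The $O(1/\rho)$ summands of $U_\gamma$ can therefore be divided into $O(\bar\rho/\rho)$ classes, each consisting of independent variables. Every summand is at most $\rho(\bar\rho/\rho)^{2\beta}$. Hoeffding's inequality, applied to each class, gives
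$$P(U_\gamma>EU_\gamma+1)\le C\exp(-n^c).$$
So it is likely that $U_\gamma\le C$ for all geodesics with initial condition in a fixed $\rho^2$-net of $SM$.

By (13) and (7), every curve of $\Gamma(M_0)$ stays within $C(\bar\rho^{\,\beta-1}+\rho^2)=o(\rho)$ of the projection of one of these geodesics. Since also $w=o(\rho)$, (12) implies (14).

*Step 3: the correction term.* Apply Bernstein's inequality to the numbers of points in balls whose centers and radii range over nets of polynomial size. It is then likely that, for all $z$, the ball $B_N(z,H(z))$ has probability $(k/m)(1+O(\sqrt{\log n/k}))$. Under H3, this probability also equals $f_N(z)\omega_dH(z)^d(1+O(H(z)))$. Hence
$$\|f_N/\widehat f_N-1\|_\infty\le Cn^{-1/(d+2)}\sqrt{\log n}.\tag{15}$$

Condition on $m'$ and on the first half of the sample, and assume (13), (14) and (15). The conditional mean of $\widehat\phi$ is $\bar\phi=S_w(\phi f_N/\widehat f_N)$. By (5),
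$$\|\bar\phi-\phi\|_*\le Cw^{\beta-2}+Cw^{-2}\bar\rho^{\,\beta}n^{-1/(d+2)}\sqrt{\log n}\le Cr_n.$$
The last inequality follows from (4), because
$$\frac{\beta}{d(2\beta+d-1)}<\frac1{2d}\le\frac1{d+2}.$$

For $z\in\Gamma(M_0)$, put $\Psi_z(y)=\int_0^T\nabla_z^2K_w(z(t),y)\,dt$. The curve spends time $O(w)$ within $Cw$ of $y$, so $|\Psi_z|\le Cw^{-d-1}$. The integral $\int_0^T\nabla^2\widehat\phi(z(t))\,dt$ is the average of the independent variables
$$\Psi_z(Z_i)\otimes\phi(Z_i)/\widehat f_N(Z_i),\qquad i>m.$$
These are bounded by $C\bar\rho^{\,\beta}w^{-d-1}$. By (5) and (14), their second moments are at most
$$Cw^{-d-1}\int_N|\Psi_z||\phi|^2\le C\rho^{2\beta}w^{-d-3}.$$
The family $\Gamma(M_0)$ is parametrized by $SM_0\times[0,T_0]$. The function $\Psi_z$ is Lipschitz in this parameter, with a constant polynomial in $n$. By Bernstein's inequality on a net of polynomial size, it is likely that
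$$\|\widehat\phi-\bar\phi\|_*\le C\Big(\frac{\rho^{2\beta}\log n}{nw^{d+3}}\Big)^{1/2}+C\frac{\bar\rho^{\,\beta}\log n}{nw^{d+1}}=Cr_n\Big(1+\Big(\frac{\bar\rho\,w}{\rho^2}\Big)^{\beta}\Big)\le Cr_n.$$

*Step 4: conclusion.* The true manifold $M$ is a Hausdorff limit of admissible manifolds. Their parametrizations converge uniformly and are bounded in $C^3$, so they converge in $C^2$. The definition of $\widehat M$ therefore gives
$$\|F_{\widehat M}-F_M\|_*\le2\|\widehat\phi-\phi\|_*+n^{-\beta}\le Cr_n.$$
By Step 1, both $F_M$ and $F_{\widehat M}$ are within $C\bar\rho^{\,\beta-1}$ of $F_{M_0}$ in $C^1$. By (4), this is $o(r_n)$. Theorem 3.1.1 gives part ii). $\square$

### Perturbations of the sphere

Both lower bounds use the following construction. For $u\in C^\infty(\mathbb S)$, let
$$M_u=\{(1+u(z))z:z\in\mathbb S\}.$$
Suppose that $\|u\|_{C^\beta}$ is below a small constant and that $L,A$ are large. Then $M_u\in\mathcal M$. If $Z$ is uniform on $\mathbb S$, the density of $(1+u(Z))Z$ on $M_u$ is proportional to
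$$(1+u)^{1-d}\big((1+u)^2+|\nabla u|^2\big)^{-1/2},$$
so it satisfies H2 and H3. Below, $\kappa>0$ is a constant small enough to keep all perturbations in this range.

Let $0<w\le\rho$ be small. Fix a smooth radial function $\chi:\mathbb R^{d+1}\to[0,1]$ that is supported in the open unit ball and equals one on the ball of radius $1/2$. Consider a meridian $\gamma$ issuing from the north pole $p_0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{d+1}$ onto the complement of its plane. Place points $x_j$ at spacing $4\rho$ along $\gamma([\pi/4,\pi/2])$. We call the balls $B_j=\{z\in\mathbb S:|z-x_j|<\rho\}$ a *chain*. Define
$$b=\sum_jb_j,\qquad b_j(z)=-\kappa\,w^{\beta-2}\,|\Pi z|^2\,\chi\Big(\frac{\Pi z}{w}\Big)\,\chi\Big(\frac{z-x_j}{\rho}\Big).\tag{16}$$
Then $\|b\|_{C^i}\le C\kappa w^{\beta-i}$ for $i\le\beta$.

**Lemma A.1.** *For fixed $\kappa$ and small $\rho$, we have $d_H(\mathsf T_i(M_b),\mathsf T_i(\mathbb S))\ge c\kappa w^{\beta-2}$ for $i=1,2,3$.*

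*Proof.* Both $b$ and its gradient vanish along $\gamma$, so $\gamma$ is also a geodesic of $M_b$. Along it, $II(U,V)=-(\langle U,V\rangle-\nabla^2b(U,V))\gamma$. By (2),
$$\mathcal R=(1+\mu)I,\qquad \mu(t)=2\kappa w^{\beta-2}\sum_j\chi\big((\gamma(t)-x_j)/\rho\big).$$
Hence $J=yI$, where
$$y(t)=\sin t-\int_0^t\sin(t-s)\mu(s)y(s)\,ds.$$
The function $\mu$ is nonnegative, is supported near $[\pi/4,\pi/2]$, and has integral of order $\kappa w^{\beta-2}$. Thus $y(t)\le\sin t-c\kappa w^{\beta-2}$ at $t=3\pi/4$ and at $t=\pi$.

Since $\dot y$ is bounded, there is a conjugate point before time $\pi-c\kappa w^{\beta-2}$. This proves the claim for $\mathsf T_1$. The cut point $q$ along $\gamma$ satisfies $|p_0+q|\ge c\kappa w^{\beta-2}$, which proves it for $\mathsf T_2$.

By Remark 3.1.2, the cut time exceeds $3\pi/4$. At time $3\pi/4$, the volume density is smaller than $(\sin t/t)^{d-1}$ by at least $c\kappa w^{\beta-2}$. The latter function is Lipschitz in $t$, so the claim for $\mathsf T_3$ follows. $\square$

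**Lemma A.2.** *Let $\eta$ be a sum of independent centered smooth random functions supported in disjoint balls of radius $\rho$. Suppose that $\|\eta\|_{C^i}\le C\kappa\rho^{\beta-i}$ for $i\le\beta$. Then, with probability tending to one as $\rho\to0$,*
$$\Delta(M_{\eta+u},M_u)\le C\rho^{\beta-3/2}\sqrt{\log(1/\rho)}$$
*for $u=0$ and for every $u=sb$ with $0\le s\le1$ and $b$ as in (16).*

*Proof.* Take $M_0=N=\mathbb S$. The difference of the two parametrizations is $\phi(z)=\eta(z)z$. A great circle arc of length at most $T_0$ meets $O(1/\rho)$ of the balls. Each of them contributes an independent centered term of size $O(\rho^{\beta-1})$ to the integral in (3).

The Hessian of $\phi$ is $C$-Lipschitz. Hoeffding's inequality on a net of arcs of size polynomial in $1/\rho$ therefore gives $\|\phi\|_*\le C\rho^{\beta-3/2}\sqrt{\log(1/\rho)}$, with probability tending to one. The $C^1$ norms of $\eta$ and $u$ are $O(\rho^{\beta-1})$. Now apply Theorem 3.1.1. $\square$

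We use the standard reduction to testing. Suppose that two priors on the model have the following properties, for some $s_n>0$.

- With probability tending to one, $d_H(\mathsf T_i(M),\mathsf T_i(\mathbb S))$ is at most $s_n/4$ under the first prior and at least $3s_n/4$ under the second.
- The two marginal laws of the sample are at total variation distance at most $1/2$.

Given an estimator, test whether it is within $s_n/2$ of $\mathsf T_i(\mathbb S)$. One of the two error probabilities is at least $1/4$. So the maximal risk of the estimator is at least $(1/16-o(1))s_n$.

### Proof of Theorem 3.3.1

The observations lie exactly on the manifold, and many of them fall on the ridge (16). We hide the ridge by making the rest of the manifold random at scale $\rho$. The logarithm comes from randomizing the position of the ridge, as in Ingster and Suslina (2003).

*Step 1: the priors.* If $d\ge3$, take $\rho=\rho_n$ and $w=\delta w_n$, where $\delta\in(0,1)$ is a small constant. If $d=2$, take
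$$\rho=(n\log n)^{-1/2},\qquad w^{2\beta+1}=\rho^{2\beta}/(n\log n).$$
In the second case, $w^{\beta-2}\ge r_n(\log n)^{-\beta/2}$. In both cases, since $(\beta-2)/(2\beta+d-1)<1/2$,
$$\rho^{\beta-3/2}\sqrt{\log n}=o(w^{\beta-2}).\tag{17}$$

Choose $\nu\asymp1/\rho$ meridians whose chains are disjoint. For $l\le\nu$, denote the corresponding objects by $\Pi_l$, $x_{lj}$, $B_{lj}$ and $b^{(l)}$. On $B_{lj}$, use the coordinate $y=(z-x_{lj})/\rho\in\mathbb R^{d+1}$ and put
$$\eta(z)=\kappa\rho^\beta\chi(y)\sum_{\alpha\in\mathbb N^{d+1}}\xi_{lj\alpha}\,(y/2)^\alpha.$$
Set $\eta=0$ outside these balls. The coefficients $\xi_{lj\alpha}$ are independent, with density $\psi(t)$ proportional to $(1-t^2)_+^4$. The series and each of its derivatives are uniformly bounded for $|y|\le1$, so Lemma A.2 applies.

Under the first prior, $u=\eta$. Under the second, $u=\eta+b^{(l)}$, with $l$ uniform and independent of $\eta$. In both cases $X_i=(1+u(Z_i))Z_i$, where the $Z_i$ are independent and uniform on $\mathbb S$. By (17) and Lemmas A.1 and A.2, the priors are separated with $s_n=cw^{\beta-2}$. It remains to bound the total variation distance.

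*Step 2: replacing the ridge by a shift of the coefficients.* Condition on the $Z_i$. Give polynomials the submultiplicative norm
$$\Big\|\sum_\alpha a_\alpha(y/2)^\alpha\Big\|=\sum_\alpha|a_\alpha|.$$
For a ball $B_{lj}$, let $I=\{i:Z_i\in B_{lj}\}$, and let $y_i$ be the coordinate of $Z_i$. Define
$$Q_{lj}(y)=-\Big(\frac w\rho\Big)^\beta\sum_{i\in I}\frac{|\Pi_lZ_i|^2}{w^2}\,\chi\Big(\frac{\Pi_lZ_i}w\Big)\prod_{i'\in I\setminus\{i\}}\frac{\langle y-y_{i'},\,y_i-y_{i'}\rangle}{|y_i-y_{i'}|^2}.$$
Then $\kappa\rho^\beta\chi(y_i)Q_{lj}(y_i)=b^{(l)}(Z_i)$ for all $i\in I$.

Let $a^{(l)}$ be the finitely supported vector formed by the coefficients of the $Q_{lj}$, with zeros for the other chains. Under the first prior, the sample is a certain function of $\xi$. Under the second prior, it is the same function of $\xi+a^{(l)}$. So it suffices to compare the law of $\xi$ with the average over $l$ of the laws of $\xi+a^{(l)}$.

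Each linear factor in $Q_{lj}$ has norm at most $C\rho/|Z_i-Z_{i'}|$, and $|I|\le2^{|I|-1}$. For $q\in\{2,5/2\}$, it follows that
$$\|a^{(l)}\|_q^q\le\sum_j\|Q_{lj}\|^q\le\Big(\frac w\rho\Big)^{q\beta}\sum_{i=1}^n\mathbf 1\{|\Pi_lZ_i|\le w\}\prod_{\substack{i'\ne i\\|Z_i-Z_{i'}|\le2\rho}}\Big(\frac{C\rho}{|Z_i-Z_{i'}|}\Big)^q.$$
Here we take $C\ge2$, so that every factor is at least one.

Suppose that $d\ge3$, so that $q<d$. Given $Z_i$, each index $i'$ contributes an independent factor with mean at most $1+C\rho^d=1+C/n$. Hence $E\|a^{(l)}\|_q^q\le C(w/\rho)^{q\beta}nw^{d-1}$. By the choice of $w$,
$$E\|a^{(l)}\|_2^2\le C\delta\log n,\qquad E\|a^{(l)}\|_{5/2}^{5/2}\le C(w/\rho)^{\beta/2}\log n\to0.\tag{18}$$

Suppose that $d=2$. With probability tending to one, all distances $|Z_i-Z_{i'}|$ exceed $n^{-2}$. With this restriction and $q=2$, each factor has mean at most $1+C\rho^2\log n=1+C/n$. The restricted expectation of $\|a^{(l)}\|_2^2$ is then at most $C/\log n$. Thus, uniformly in $l$,
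$$\|a^{(l)}\|_{5/2}\le\|a^{(l)}\|_2\to0\quad\text{in probability}.\tag{19}$$

*Step 3: the likelihood ratio.* For a scalar shift $a$ and a variable $\xi$ with density $\psi$, let $\ell_a=\min\{\psi(\xi-a)/\psi(\xi),2\}$. We claim that
$$1-C|a|^{5/2}\le E\ell_a\le1,\qquad E\ell_a^2\le1+Ca^2.\tag{20}$$
For the first assertion, $\psi(s)>2\psi(s+a)$ forces $0<1-s^2\le C|a|$. The mass lost is therefore at most $C\min\{1,|a|^5\}$. For the second,
$$E\ell_a^2\le1+E(\ell_a-1)^2\le1+6\int\Big(\sqrt{\psi(t-a)}-\sqrt{\psi(t)}\Big)^2dt\le1+Ca^2.$$

Let $\Lambda_l$ be the product of these factors over the coordinates of $a^{(l)}$. The measure with density $\Lambda_l$ with respect to the law of $\xi$ is bounded above by the law of $\xi+a^{(l)}$. Given the $Z_i$, the $\Lambda_l$ are independent. By (20),
$$1-C\|a^{(l)}\|_{5/2}^{5/2}\le E_\xi\Lambda_l\le1,\qquad E_\xi\Lambda_l^2\le\exp\big(C\|a^{(l)}\|_2^2\big).$$
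Call $l$ *good* if the last bound is at most $\sqrt\nu$. Since $\log\nu\asymp\log n$, (18) and (19) show that each $l$ is good with probability at least $1-C\delta-o(1)$, where the term $C\delta$ is absent if $d=2$.

Put $\Lambda=\nu^{-1}\sum_{l\text{ good}}\Lambda_l$. Its conditional mean is at most one and its conditional variance is at most $\nu^{-1/2}$. Therefore one minus the conditional total variation distance is at least
$$E_\xi\min\{1,\Lambda\}\ge E_\xi\Lambda-\nu^{-1/4}.$$
The average of the right side over the $Z_i$ is at least $1-C\delta-o(1)$. For small $\delta$ and large $n$, this exceeds $1/2$. The reduction to testing gives the theorem. $\square$

### Proof of Theorem 3.3.2

The upper bound is Theorem 3.2.1 i). For the lower bound we match moments, as is done for the estimation of a support size by Wu and Yang (2019).

Fix $\delta>0$ and put $w=\rho=n^{-1/d-\delta}$. Choose an integer $s\ge1$ with $\delta d(s+1)>1/d+\delta$. Let $t_i=1/2+i/s$ for $0\le i\le s$. Define a random pair $(V,\sigma)$ that takes the value $(t_i,(-1)^i)$ with probability proportional to $\binom si/t_i$. A finite difference of order $s$ annihilates polynomials of lower degree, so
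$$E[\sigma V^j]=0\qquad(1\le j\le s).\tag{21}$$
On the other hand, $\bar\sigma=E\sigma$ is positive, because
$$\sum_{i=0}^s(-1)^i\binom si\frac1{t_i}=\int_0^\infty e^{-x/2}(1-e^{-x/s})^s\,dx>0.$$

Take a single chain and independent pairs $(V_j,\sigma_j)$. Under the second prior, each pair has the law just defined. Under the first prior, $V_j$ has the same marginal law and $\sigma_j$ is an independent symmetric sign.

Put $u=\sum_j\sigma_jb_j$. Relative to the uniform law on $\mathbb S$, let the $Z_i$ have density $V_j$ on $B_j$, density $2-V_j$ on the antipodal ball $-B_j$, and density one elsewhere. The law of $X_i=(1+u(Z_i))Z_i$ then satisfies H2.

Under the first prior, $u$ is centered. Under the second, it is $\bar\sigma b$ plus a centered sum. Lemma A.2, together with Lemma A.1 for $\bar\sigma\kappa$ in place of $\kappa$, separates the priors with $s_n=c_\delta w^{\beta-2}$.

Now reveal all the $Z_i$, together with $\sigma_j$ for every occupied ball $B_j$. These data determine the sample. Their likelihood is a product over $j$. If $B_j$ and $-B_j$ contain $a$ and $a'$ points, the corresponding factor is
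$$E\big[\mathbf 1\{\sigma_j=\pm1\}V_j^a(2-V_j)^{a'}\big]\quad\text{if }a\ge1,\qquad E(2-V_j)^{a'}\quad\text{if }a=0.$$
By (21), this factor is the same under both priors whenever $a+a'\le s$. The probability that some $B_j\cup(-B_j)$ contains more than $s$ points is at most
$$Cw^{-1}(Cnw^d)^{s+1}\to0.$$
So the total variation distance tends to zero, and $R_{n,i}^{\rm bd}\ge c_\delta n^{-(\beta-2)(1/d+\delta)}$ for large $n$. Since $\delta$ is arbitrary, the theorem follows. $\square$

### Proof of Remark 3.3.3

Take $w=\rho=n^{-1/d}$ and a single term $b_j$ of (16), with uniform $Z_i$. At $x_j$, the manifold $M_{b_j}$ has a principal curvature and a sectional curvature equal to $1+2\kappa w^{\beta-2}$. Its reach and its largest sectional curvature therefore differ from those of $\mathbb S$ by at least $cw^{\beta-2}$. With probability bounded away from zero, no $Z_i$ falls in $B_j$, and the two samples then coincide. Le Cam's two point argument gives the claim. $\square$
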